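# Near-Minimax Approximation of All Representation Coefficients by a Single Linear Interpolator

Claude

*Autonomous unpublished manuscript*

## Abstract

If a signal lies in a ball of the Sobolev space $W_2^r$, then one linear interpolation of its generalized samples yields minimax approximations of all its representation coefficients. We ask how much of this property survives when the $L_2$ norms of the signal and of its first $r$ derivatives are bounded separately. Measuring errors in the worst case over this class, we show that one linear interpolator is within a factor $\kappa_r$ of the minimax error for all analysis functions and all error norms, where

$$\kappa_1=\frac{2}{\sqrt3},\qquad \kappa_2=\frac{3}{\sqrt5},\qquad \kappa_r=\frac{1+\sqrt{r+1}}{2}\quad(r\ge3).$$

No smaller constant holds for linear interpolators over all sampling devices and all bounds. For $r\ge3$, Sobolev interpolation achieves this guarantee. For $r=1,2$, no weighting of the Sobolev norm does, and we give an explicit correction which achieves it. We also find the best constant, for every $r$, over single-channel shift invariant devices. As a by-product, we obtain the largest relative projection constant in an $l_\infty$ sum of finitely many copies of $l_2$.

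## I. Introduction

Sampled signals are often stored first and analyzed later. The same record may be used for a Gabor expansion, for initializing a wavelet transform, and for purposes that were not foreseen when it was acquired. It is therefore useful to have one interpolation stage which serves every subsequent analysis.

Dvorkind, Kirshner, Eldar and Porat [1] showed that such a stage exists when the prior knowledge is one bound on an $L_2$ or Sobolev norm. Their minimax approximation of the coefficients $\langle\mathbf w_n,\mathbf x\rangle_{L_2}$ applies the analysis functions to a linear interpolant. That interpolant depends neither on $\{\mathbf w_n\}$ nor on the $l_p$ norm used for the error. The underlying principle goes back to Golomb and Weinberger [2].

A Sobolev norm, however, adds up quantities with different physical units, and [1] notes that its usual definition is only one of many. A specification that avoids this choice is a separate bound on each derivative:

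$$\|\mathbf x^{(k)}\|_{L_2}\le L_k,\qquad k=0,\dots,r. \tag{1}$$

We ask: *under (1), how much accuracy must be given up if one linear interpolator is fixed before the analysis functions are known?*

Much is known when the analysis functions are given in advance. For a single coefficient, some linear method is minimax [3]. For two quadratic constraints and a Hilbert error norm, the minimax method is a regularization whose weights depend on the quantity being estimated. This is shown by Melkman and Micchelli [4] and by Foucart and Liao [5].

For methods that do not depend on this quantity, the guarantees we know of are as follows. Any consistent interpolant which satisfies (1) loses at most a factor $2$, but it is generally nonlinear in the samples [3]. For two constraints, Miller [6] showed that least squares loses at most $\sqrt2$ in every seminorm. A reflection argument of Sobczyk [7], recalled in Section IV, gives $(1+\sqrt m)/2$ for $m$ constraints.

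Our problem is one of finding projections of small norm. For subspaces of the scalar space $l_\infty^m$, the bound of König, Lewis and Lin [8] is attained only when an equiangular tight frame exists. The exact constants are unknown in general; see [9], [10] for recent progress. The preprint [11] treats projections which are bounded in each of several Hilbert norms separately, which is a stronger demand than ours. Our problem leads to $l_\infty$ sums of Hilbert spaces, and we show that for these the extremal constant can be found for every $m$.

Our results add to this work in four ways. First, we determine the optimal loss of a linear interpolator for every $r$, in the worst case over devices and bounds. Second, for $r=1,2$ we construct an interpolator whose guarantee is better than that of any weighted Sobolev interpolation. Third, for noisy samples this construction replaces Miller's $\sqrt2$ by the optimal constant $2/\sqrt3$. Finally, we determine the optimal loss over devices that consist of one prefilter and a uniform sampler.

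Section II fixes the notation, and Section III states the problem and the main theorem. The interpolators are constructed in Section IV, and single-channel devices are treated in Section V. Section VI contains the lower bounds, and Section VII compares the constants.

## II. Mathematical Preliminaries

Scalars are complex, and inner products are linear in the second argument. The Fourier transform of $\mathbf x$ is $\mathbf X^F(\omega)$, and the discrete-time Fourier transform of a sequence $c$ is $C^f(\omega)$. Throughout, $r\ge1$, $m=r+1$, and $L_0,\dots,L_r$ are positive.

Let $D_k\mathbf x=\mathbf x^{(k)}/L_k$. This is a filter with frequency response $h_k(\omega)=(\mathrm i\omega)^k/L_k$. We equip $\mathcal H=W_2^r(\mathbb R)$ with the two norms

$$\|\mathbf x\|^2=\sum_{k=0}^r\|D_k\mathbf x\|^2,\qquad \|\mathbf x\|_{\mathcal K}=\max_{0\le k\le r}\|D_k\mathbf x\|, \tag{2}$$

where $D_k\mathbf x$ is measured in $L_2$. The class (1) is the unit ball $\mathcal K$ of the second norm. Orthogonality and adjoints in $\mathcal H$ refer to the first. The positive operators $E_k=D_k^*D_k$ sum to $I$. They are filters with responses $|h_k|^2/\rho$, where $\rho=\sum_k|h_k|^2$.

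Several results hold for any Hilbert space $\mathcal H$ and any operators $D_0,\dots,D_r$ into Hilbert spaces for which the first identity in (2) holds. We call this the *general setting*.

A *device* is a bounded linear map $S^*:\mathcal H\to l_2$, and $c=S^*\mathbf x$ is the sample sequence. We write $\mathcal N$ for the null space of $S^*$, and $P$ for the orthogonal projection onto $\mathcal N$.

A *shift invariant (SI) channel* produces the samples $c[n]=\langle\mathbf s(t-n),\mathbf x(t)\rangle_{L_2}$, that is,

$$C^f(\theta)=\sum_{\nu\in\mathbb Z}\big(\overline{\mathbf S^F}\,\mathbf X^F\big)(\theta+2\pi\nu). \tag{3}$$

We allow any Borel function $\mathbf S^F$ for which $\sum_\nu(|\mathbf S^F|^2/\rho)(\theta+2\pi\nu)$ is bounded. This includes ideal sampling, where $\mathbf S^F=1$. The unit sampling interval is no restriction, since rescaling time only changes the bounds $L_k$. A $d$-channel SI device consists of $d$ such channels.

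## III. Problem Formulation

An *analysis operator* is a bounded linear map $W^*$ from $\mathcal H$ into a normed space. The main example is $W^*\mathbf x=\{\langle\mathbf w_n,\mathbf x\rangle_{L_2}\}$ with an $l_p$ norm. Its minimax error is

$$\operatorname{err}(W)=\inf_G\ \sup_{\mathbf x\in\mathcal K}\|W^*\mathbf x-G(S^*\mathbf x)\|,$$

where $G$ ranges over all maps, linear or not. The supremum is over the whole class, as in [1, Eq. (33)]. It is not conditioned on a particular sample sequence.

An *interpolator* is a map $R:S^*\mathcal H\to\mathcal H$. Its *loss* $\Lambda(R)$ is the smallest constant such that

$$\sup_{\mathbf x\in\mathcal K}\|W^*\mathbf x-W^*R(S^*\mathbf x)\|\le\Lambda(R)\operatorname{err}(W)$$

for every analysis operator. The loss is infinite if there is no such constant. We call $R$ *consistent* if $\mathbf x-R(S^*\mathbf x)\in\mathcal N$ for all $\mathbf x\in\mathcal K$. A standard argument of optimal recovery (cf. [3]) removes the analysis operator from the problem.

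**Proposition 1:** In the general setting, an interpolator of finite loss is consistent. A consistent interpolator satisfies

$$\Lambda(R)=\sup_{\mathbf x\in\mathcal K}\|\mathbf x-R(S^*\mathbf x)\|_{\mathcal K}. \tag{4}$$

*Proof:* If $\mathbf v\in\mathcal K\cap\mathcal N$, then $\mathbf v$ and $-\mathbf v$ have the same samples, so $\|W^*\mathbf v\|\le\operatorname{err}(W)$. By homogeneity, this proves "$\le$" in (4) for consistent $R$.

If $W^*\mathbf x$ is the $n$th sample, then $\operatorname{err}(W)=0$. Hence finite loss implies consistency. If $W^*\mathbf x=\langle\phi,D_k\mathbf x\rangle$ with $\|\phi\|=1$, then $G=0$ shows that $\operatorname{err}(W)\le1$. Taking the supremum over $\phi$ and $k$ proves "$\ge$". □

In the Sobolev case, $\phi$ may be taken smooth and compactly supported. Thus the loss of a consistent interpolator is already determined by single $L_2$ coefficients.

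Linear consistent interpolators correspond to projections $Q=I-RS^*$ of $\mathcal H$ onto $\mathcal N$. By (4), the loss is the operator norm of $Q$ with respect to $\|\cdot\|_{\mathcal K}$.

**Theorem 1:** Let

$$\kappa_r=\begin{cases}\dfrac{r+1}{\sqrt{2r+1}},& r=1,2;\\[2mm] \dfrac{1+\sqrt{r+1}}{2},& r\ge3.\end{cases}$$

(a) In the general setting, every device has a linear interpolator with $\Lambda(R)\le\kappa_r$.

(b) For every $\epsilon>0$ there are bounds (1) and an SI device with finitely many channels such that every linear interpolator has $\Lambda(R)\ge\kappa_r-\epsilon$. For $r\le3$ one channel suffices, and the inequality holds for nonlinear interpolators as well.

Part (a) is proved in Section IV, and part (b) in Section VI.

## IV. Near-Minimax Interpolation

### A. Sobolev Interpolation

Applying the method of [1] to the Hilbert norm in (2) gives the consistent signal of least norm,

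$$R_0(S^*\mathbf x)=(I-P)\mathbf x.$$

The following estimate is Sobczyk's argument [7] in our notation.

**Proposition 2:** In the general setting, $\Lambda(R_0)\le(1+\sqrt m)/2$.

*Proof:* The reflection $2P-I$ is unitary. Hence $\|(2P-I)\mathbf x\|_{\mathcal K}\le\|\mathbf x\|\le\sqrt m\,\|\mathbf x\|_{\mathcal K}$. The claim follows because $P$ is the average of $I$ and $2P-I$. □

This proves Theorem 1(a) for $r\ge3$.

### B. A Corrected Interpolator

For $r=1,2$ one might hope to improve on $R_0$ by changing the weights in the Sobolev norm. Proposition 3 below shows that this does not help in the worst case. Instead, we add to $R_0c$ a term which is invisible to the device.

**Theorem 2:** In the general setting, let $\beta=m/(2r)$ and

$$R_1=\Big(I-\beta\sum_{k=0}^r(PE_k)^2\Big)R_0. \tag{5}$$

Then $R_1$ is linear and consistent. For every $\mathbf x$ and $j$, the error $Q\mathbf x=\mathbf x-R_1S^*\mathbf x$ satisfies

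$$\|D_jQ\mathbf x\|^2\le\|D_j\mathbf x\|^2+\frac{r}{2r+1}\sum_{k\ne j}\|D_k\mathbf x\|^2. \tag{6}$$

Consequently, $\Lambda(R_1)\le(r+1)/\sqrt{2r+1}$.

*Proof:* The correction has range in $\mathcal N$, so $R_1$ is consistent, and

$$Q=P+\beta\sum_kPE_kPE_k(I-P). \tag{7}$$

The map $\mathbf x\mapsto(D_0\mathbf x,\dots,D_r\mathbf x)$ embeds $\mathcal H$ isometrically in the orthogonal sum of the target spaces. Under this embedding, $E_k$ is the compression to $\mathcal H$ of the $k$th coordinate projection. Since $\mathcal N\subseteq\mathcal H$, the action of (7) on $\mathcal H$ is unchanged if we compute it in the larger space, using the coordinate projections. We may therefore assume that the $E_k$ are mutually orthogonal projections.

Let $Z$ be the inclusion map of $\mathcal N^\perp$, so that $P=I-ZZ^*$. Put

$$Y_k=Z^*E_kZ,\qquad \Sigma=\sum_kY_k^2,\qquad F_k=I+\beta(Y_k-\Sigma).$$

Then $0\le Y_k\le I$ and $\sum_kY_k=I$. Since $PZ=0$,

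$$\sum_kPE_kPE_kZ=-P\sum_kE_kZY_k=-\sum_kE_kZ(Y_k-\Sigma).$$

Substituting in (7) gives

$$E_jQ=E_j-E_jZF_jZ^*. \tag{8}$$

We have $\Sigma\le\sum_kY_k=I$, and also $\Sigma-I/m=\sum_k(Y_k-I/m)^2\ge0$. Fix $j$ and let $H=\beta(Y_j-I/m)$, so that $H\le I/2$. Since $\beta\le1$, the two bounds on $\Sigma$ give

$$0\le F_j\le I+H.$$

It follows that $(I-H)^{1/2}F_j(I-H)^{1/2}\le I-H^2\le I$. Thus $F_j^{1/2}(I-H)^{1/2}$ is a contraction, so $F_j^{1/2}(I-H)F_j^{1/2}\le I$, and

$$F_j(I-H)F_j\le F_j. \tag{9}$$

Now let $\Omega=E_j+(1+2\beta)(I-E_j)$. Our choice of $\beta$ satisfies $1+2\beta=2+2\beta/m$, and therefore

$$Z^*\Omega Z=(1+2\beta)I-2\beta Y_j=2(I-H).$$

Using (8), (9) and $E_j\Omega=E_j$, we obtain

$$E_jQ\,\Omega\,Q^*E_j=E_j-2E_jZ\big[F_j-F_j(I-H)F_j\big]Z^*E_j\le I.$$

Hence $E_jQ\Omega^{1/2}$ is a contraction, that is, $\|E_jQ\mathbf x\|^2\le\langle\mathbf x,\Omega^{-1}\mathbf x\rangle$. This is (6), because $1/(1+2\beta)=r/(2r+1)$. On $\mathcal K$, the right side of (6) is at most $1+r^2/(2r+1)=(r+1)^2/(2r+1)$. □

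This completes the proof of Theorem 1(a). For $r=1$, put $\Delta=E_0-E_1$. Since $PR_0=0$, formula (5) becomes

$$R_1=\big(I-\tfrac12P\Delta P\Delta\big)R_0. \tag{10}$$

### C. Noisy Samples

Two constraints also arise when the second one bounds the noise. Suppose that $S^*:L_2\to l_2$ is bounded and

$$c=S^*\mathbf x+e,\qquad \|\mathbf x\|_{L_2}\le L,\qquad \|e\|_{l_2}\le\delta,$$

with $L,\delta>0$. Worst-case errors are now taken over both $\mathbf x$ and $e$. With $\eta=\delta^2/L^2$, Miller's estimate [6] is $\hat{\mathbf x}_0=(SS^*+\eta I)^{-1}Sc$. Let $\Phi=(SS^*+\eta I)^{-1}SS^*$.

**Corollary 1:** Let $\hat{\mathbf x}_1=(3\Phi-2\Phi^2)\hat{\mathbf x}_0$. For every analysis operator, the worst-case error of $W^*\hat{\mathbf x}_1$ is at most $2/\sqrt3$ times the minimax error. No estimate of $\mathbf x$, linear or not, guarantees a smaller factor for all devices.

*Proof:* Rescale so that $L=\delta=1$. Apply Theorem 2 to the pairs $(\mathbf x,e)$, with $D_0$ and $D_1$ the two coordinates. Then $\Delta(\mathbf x,e)=(\mathbf x,-e)$, and

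$$P(\mathbf x,e)=(\mathbf v,-S^*\mathbf v),\qquad \mathbf v=(I-\Phi)(\mathbf x-Se).$$

Also $R_0c=(\hat{\mathbf x}_0,e_0)$ with $Se_0=\hat{\mathbf x}_0$. One application of $P\Delta$ gives the first coordinate $2(I-\Phi)\hat{\mathbf x}_0$, and a second multiplies it by $I-2\Phi$. Thus (10) gives $\hat{\mathbf x}_1$.

For the last claim, let $S^*$ act as $\operatorname{diag}(0,1,M)$ on three orthonormal signals and vanish on their orthogonal complement. With $b=\sqrt8/3$, the four pairs

$$\big((\pm b,\tfrac13,0),\,(0,-1,0)\big),\qquad \big((0,-1,\mp b/M),\,(0,\tfrac13,\pm b)\big)$$

all give $c=(0,-2/3,0)$. They satisfy the bounds after a common rescaling which tends to $1$ as $M\to\infty$.

Given an estimate $\hat{\mathbf x}$, put $\hat e=c-S^*\hat{\mathbf x}$. The second entry of either $\hat{\mathbf x}$ or $\hat e$ has real part at most $-1/3$. So for one of the four pairs, $\|\mathbf x-\hat{\mathbf x}\|^2$ or $\|S^*(\mathbf x-\hat{\mathbf x})\|^2=\|e-\hat e\|^2$ is at least $4/9+b^2=4/3$. Both $W^*=I$ and $W^*=S^*$ have minimax error at most $1$. □

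In spectral terms, the correction replaces each Tikhonov filter factor $\varphi$ by $3\varphi^2-2\varphi^3$.

## V. The Single-Channel Shift Invariant Case

Consider one channel (3). For $\theta\in(-\pi,\pi]$ define the $l_2$ sequences

$$x_\theta[\nu]=(\sqrt\rho\,\mathbf X^F)(\theta+2\pi\nu),\qquad s_\theta[\nu]=(\mathbf S^F/\sqrt\rho)(\theta+2\pi\nu).$$

The filter $E_k$ acts on $x_\theta$ as a diagonal operator $E_k(\theta)$, and

$$C^f(\theta)=\langle s_\theta,x_\theta\rangle,\qquad \|D_k\mathbf x\|^2=\frac1{2\pi}\int_{-\pi}^{\pi}\langle x_\theta,E_k(\theta)x_\theta\rangle\,d\theta. \tag{11}$$

Thus $I-P$ projects each $x_\theta$ onto $s_\theta$. It follows that $R_0$ and $R_1$ are filters, of the form $\hat{\mathbf X}^F=\mathbf G^FC^f$.

For example, when $r=1$ the operator $\Delta$ has response $\Delta(\omega)=(L_1^2-L_0^2\omega^2)/(L_1^2+L_0^2\omega^2)$. Put

$$a_n(\omega)=\sum_\nu\big(\Delta^n|\mathbf S^F|^2/\rho\big)(\omega+2\pi\nu),\qquad \mu_n=a_n/a_0.$$

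Then (10) reads

$$\mathbf G_0^F=\frac{\mathbf S^F}{\rho\,a_0},\qquad \mathbf G_1^F=\mathbf G_0^F\Big[1-\tfrac12\big(\Delta^2-\mu_1\Delta-\mu_2+\mu_1^2\big)\Big],$$

and both responses vanish where $a_0=0$.

A single channel imposes only one linear condition at each $\theta$. For most $r$, this allows a better constant than $\kappa_r$.

**Theorem 3:** Let $\sigma_r$ be the supremum, over all bounds (1) and all single-channel SI devices, of the infimum of $\Lambda(R)$ over linear interpolators. Then

$$\sigma_r=\begin{cases}\kappa_r,&1\le r\le3;\\ \sqrt{6/5+6r/17},& r=4,5;\\ (2+\sqrt{2r})/3,&6\le r\le24;\\ \sqrt{2+2r/7},&25\le r\le48;\\ (1+\sqrt r)/2,& r\ge49.\end{cases} \tag{12}$$

The value is the same if only filters are allowed.

The different ranges come from a convex program in two variables. For a finite nonempty set $U\subset(0,1)$, let

$$\Gamma(U)=\min\Big\{A+rB:\ A,B>0,\ \ \frac{u^2}{A}+\frac{u(1-u)}{B}\le1\ \text{ for all }u\in U\Big\}. \tag{13}$$

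Let $U_r=\{n/(n+1):1\le n\le r\}$. Appendix II shows that for $r\ge4$ the right side of (12) equals $\Gamma(U_r)^{1/2}$, and that the minimum is attained with $A>1$ and $A>B$.

**Lemma 1:** Let $A>1$ and $0<B<A$ satisfy the constraints in (13) strictly for $U=U_r$. In the general setting, for every nonzero $s\in\mathcal H$ there is $g\in\mathcal H$ with $\langle s,g\rangle=1$ such that, for all $x$ and $j$,

$$\|D_j(x-g\langle s,x\rangle)\|^2\le A\|D_jx\|^2+B\sum_{k\ne j}\|D_kx\|^2. \tag{14}$$

*Proof:* See Appendix I. □

*Proof of the upper bound in Theorem 3:* For $r\le3$, use the filters $R_0$ and $R_1$. For $r\ge4$, take the minimizer of (13) for $U_r$ and increase $B$ by an arbitrarily small amount. Apply Lemma 1 to each nonzero $s_\theta$, with the operators $E_k(\theta)^{1/2}$ on $l_2$.

It suffices to test (14) on a countable dense set, so the pairs $(\theta,g)$ satisfying the conclusion form a Borel set. By the Jankov–von Neumann selection theorem [14, Thm. 18.1], such a set contains the graph of a Lebesgue measurable map $\theta\mapsto g_\theta$, defined wherever its section is nonempty. Put $g_\theta=0$ where $s_\theta=0$.

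The filter $\hat x_\theta=g_\theta C^f(\theta)$ is consistent. Integrating (14) by means of (11) shows that it takes values in $\mathcal H$ and has loss at most $\sqrt{A+rB}$. □

## VI. Error Analysis

We now prove the lower bounds. The idea is that, for suitable $L_k$, the constraints (1) act almost independently on $m$ distant frequency bands. Aliasing can then couple these bands in any prescribed way.

### A. Reduction to Finite Dimensions

A *model* is a finite array of real $d\times d$ matrices $T_{p,k}$, where $0\le k\le r$ and $p$ takes $N$ values. It acts on vectors $\xi=(\xi_0,\dots,\xi_r)$, with $\xi_k=(\xi_{k,p})_p\in(\mathbb C^d)^N$, by

$$(\Theta\xi)_p=\sum_kT_{p,k}\,\xi_{k,p}.$$

We use the norm $\|\xi\|_\infty=\max_k\|\xi_k\|$, where $\|\xi_k\|$ is Euclidean.

**Lemma 2:** For every model and every integer $M>d$, there are bounds (1), a $d$-channel SI device, and linear maps $J:\xi\mapsto\mathbf x$ and $\Pi:\mathbf x\mapsto\xi$, such that

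$$\Pi J=I,\qquad J(\ker\Theta)\subseteq\mathcal N,\qquad \Pi(\mathcal N)\subseteq\ker\Theta.$$

With respect to $\|\cdot\|_\infty$ and $\|\cdot\|_{\mathcal K}$, we have $\|\Pi\|\le1$ and $\|J\|^2\le1+r4^r/M^2$.

*Proof:* Put $\omega_k=2\pi M^{2k+1}$ and $L_k=(2\pi)^kM^{k^2+k}$. Then $|h_k(\omega_j)|=M^{j^2-(j-k)^2}$. The bands $[\omega_j,\omega_j+2\pi d)$ are disjoint. On the $j$th band $1\le\omega/\omega_j\le2$, so that

$$|h_k(\omega)|\le(2^r/M)\,|h_j(\omega)|,\qquad k\ne j. \tag{15}$$

Divide $(0,\pi)$ into $N$ intervals $I_p$ of equal length. For $0\le l<d$, let $\phi_{k,p,l}$ be the function of unit $L_2$ norm whose Fourier transform is a positive constant on $I_p+\omega_k+2\pi l$ and zero elsewhere. Define

$$(\Pi\mathbf x)_{k,p}[l]=\langle\phi_{k,p,l},D_k\mathbf x\rangle_{L_2},\qquad (J\xi)^F=\sum_{k,p,l}\xi_{k,p}[l]\,\phi^F_{k,p,l}/h_k.$$

The supports are disjoint, so $\Pi J=I$. Bessel's inequality gives $\|\Pi\|\le1$, and (15) gives the bound on $\|J\|$.

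For $0\le q<d$, define the $q$th sampling function by

$$\overline{\mathbf S_q^F(\omega)}=T_{p,k}[q,l]\,h_k(\omega),\qquad \omega\in I_p+\omega_k+2\pi l.$$

Set it to zero at all other positive frequencies, and extend it by Hermitian symmetry, so that $\mathbf s_q$ is real. Its negative frequencies alias into $(-\pi,0)$. For $\theta\in I_p$, (3) becomes

$$C_q^f(\theta)=\sum_{k,l}T_{p,k}[q,l]\,(h_k\mathbf X^F)(\theta+\omega_k+2\pi l). \tag{16}$$

If $\mathbf x\in\mathcal N$, integrating (16) over $I_p$ gives $\Theta\Pi\mathbf x=0$. If $\mathbf x=J\xi$, then (16) is a fixed multiple of $(\Theta\xi)_p[q]$, and $C_q^f$ vanishes on $(-\pi,0)$. This proves both inclusions. □

In particular, if $R$ is a linear interpolator of finite loss for this device, then $\Pi(I-RS^*)J$ is a projection onto $\ker\Theta$. Its norm is at most $\|J\|\Lambda(R)$.

### B. Low Orders

*Proof of Theorem 1(b) and of the lower bound in Theorem 3, for $r\le3$:* Take $d=1$, $N=2$, $T_{1,k}=1$ and $T_{2,k}=0$. Fix $a\in[0,1]$. For each $j$, consider the two vectors with

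$$\xi_j=(a,\pm\sqrt{1-a^2}),\qquad \xi_k=(-1,0)\quad(k\ne j).$$

All $2m$ vectors have norm $1$ and satisfy $\Theta\xi=(a-r,0)$. Hence the signals $J\xi/\|J\|$ lie in $\mathcal K$ and have the same samples.

Let $R$ be any interpolator of finite loss, and let $\hat{\mathbf x}$ be their common interpolant. By Proposition 1 and Lemma 2, the vector $\hat\xi=\|J\|\Pi\hat{\mathbf x}$ satisfies $\Theta\hat\xi=(a-r,0)$. Moreover, $\|\xi-\hat\xi\|_\infty\le\|J\|\Lambda(R)$ for each of the $2m$ vectors.

Some $j$ has $\Re\,\hat\xi_{j,1}\le(a-r)/m$. Choosing this $j$ and the worse of the two signs gives

$$\|J\|^2\Lambda(R)^2\ge\frac{r^2(1+a)^2}{m^2}+1-a^2.$$

For $r=1,2,3$ take $a=1/3,\ 4/5,\ 1$, respectively. The right side is then $4/3,\ 9/5,\ 9/4$, which is $\kappa_r^2$. Finally, let $M\to\infty$. □

### C. Higher Orders

Call $u\in(0,1)$ *admissible in dimension $d$* if there are orthogonal projections $P^u_0,\dots,P^u_r$ on $\mathbb R^d$, some possibly zero, with

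$$\sum_kP^u_k=\alpha_uI,\qquad \alpha_u=\frac1{1-u}.$$

The next proof uses the trace and averaging technique which is customary for projection constants. In the scalar theory [8], equality requires an equiangular system. Here we avoid any condition on angles by taking a direct sum over all orderings of the projections.

**Lemma 3:** Let $U$ be a finite nonempty set of numbers admissible in dimension $d$. There is a model with this $d$ in which every projection $Q$ onto $\ker\Theta$ satisfies $\|Q\|^2\ge\Gamma(U)$.

*Proof:* Let $p$ range over the triples $(u,\pi,l)$, where $u\in U$, $\pi$ is a permutation of $\{0,\dots,r\}$, and $1\le l\le d$. Put $T_{p,k}=P^u_{\pi(k)}$. Write $(\mathbb C^d)^N=\bigoplus_u\mathcal V_u$, and let $T_k$ be the block diagonal projection with blocks $T_{p,k}$. On $\mathcal V_u$ we have $\sum_kT_k=\alpha_uI$, and each $T_k$ has trace $\alpha_u\dim\mathcal V_u/m$.

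The map $\Theta\xi=\sum_kT_k\xi_k$ is onto. Therefore every projection onto its null space has the form

$$(Q\xi)_k=\xi_k-G_k\Theta\xi,\qquad \sum_kT_kG_k=I. \tag{17}$$

We test $Q$ on a random vector. For each $(u,\pi)$, draw an independent Haar distributed orthogonal $d\times d$ matrix. Let $z_u\in\mathcal V_u$ have the $l$th column of this matrix as its component $(u,\pi,l)$. The vectors $z_u$ are independent and have mean zero. The covariance of $z_u$ is a multiple of the identity on $\mathcal V_u$. Moreover,

$$\|T_kT_jz_u\|^2=\sum_\pi\operatorname{tr}\big(P^u_{\pi(k)}P^u_{\pi(j)}\big).$$

This number is not random, and for each $u$ it depends only on whether $k=j$.

Rescale $z_u$ so that $\|T_jz_u\|=1$ for all $j$. Choose $j$ uniformly and independently, and put $e_u=T_jz_u$. The vectors $e_u$ are orthonormal, and

$$\sum_{k\ne j}T_ke_u=(\alpha_u-1)e_u,\qquad \|T_ke_u\|^2=\frac{\alpha_u-1}{r}\quad(k\ne j). \tag{18}$$

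Given $j$, the covariance of $e_u$ is the restriction of $T_j$ to $\mathcal V_u$, divided by its trace. Taking the trace of $\sum_kT_kG_k=I$ over $\mathcal V_u$, and using independence, we get

$$\mathbb E\langle e_u,G_je_u\rangle=\frac1{\alpha_u}=1-u,\qquad \mathbb E\langle e_u,G_je_{u'}\rangle=0\quad(u'\ne u). \tag{19}$$

Let $a_u,b_u\ge0$ satisfy $\sum a_u^2=1$ and $\sum b_u^2=r$. Define

$$\xi_j=\sum_ua_ue_u,\qquad \xi_k=-\sum_u\frac{b_u}{\sqrt{\alpha_u-1}}\,T_ke_u\quad(k\ne j).$$

By (18), $\|\xi\|_\infty=1$ and $\Theta\xi=\sum_u(a_u-b_u\sqrt{\alpha_u-1})e_u$. By (17) and (19),

$$\mathbb E\langle e_u,(Q\xi)_j\rangle=ua_u+\sqrt{u(1-u)}\,b_u.$$

The inequalities of Bessel and Jensen now give

$$\|Q\|^2\ge\sum_u\big(ua_u+\sqrt{u(1-u)}\,b_u\big)^2. \tag{20}$$

It remains to choose $a_u$ and $b_u$. The program (13) is convex and strictly feasible. At its minimizer there are therefore Lagrange multipliers $w_u^2$, with $w_u\ge0$, which vanish on inactive constraints and satisfy

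$$\sum_uw_u^2\frac{u^2}{A^2}=1,\qquad \sum_uw_u^2\frac{u(1-u)}{B^2}=r.$$

Take $a_u=w_uu/A$ and $b_u=w_u\sqrt{u(1-u)}/B$. The right side of (20) becomes

$$\sum_uw_u^2=\sum_uw_u^2\Big(\frac{u^2}{A}+\frac{u(1-u)}{B}\Big)=A+rB=\Gamma(U).\qquad\square$$

*Proof of the lower bound in Theorem 3, for $r\ge4$:* The number $n/(n+1)\in U_r$ is admissible in dimension one: take $n+1$ projections equal to $1$ and the rest equal to $0$. Lemmas 2 and 3, with $M\to\infty$, give $\sigma_r^2\ge\Gamma(U_r)$. □

*Proof of Theorem 1(b), for $r\ge4$:* The Cauchy–Schwarz inequality gives

$$\Gamma(\{u\})^{1/2}=u+\sqrt{ru(1-u)}. \tag{21}$$

The same expression appears in [8]. At $u_*=(1+m^{-1/2})/2$ it equals $(1+\sqrt m)/2$. Appendix III shows that for $m\ge5$ the number $u_*$ is a limit of admissible numbers. Apply Lemmas 2 and 3 with $U=\{u\}$, where $u$ is admissible and close to $u_*$, and with $M$ large. □

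The same arguments settle a question about Banach spaces.

**Corollary 2:** Let $X$ be the sum of $m\ge2$ copies of $l_2$, with the maximum norm. Every closed subspace of $X$ is the range of a projection of norm at most $\kappa_{m-1}$. No smaller constant has this property.

*Proof:* The upper bound is Theorem 1(a), with $D_k$ the coordinate maps. The model spaces used above embed isometrically in $X$. A projection of $X$ onto $\ker\Theta$ restricts to a projection of the model space, to which the lower bounds apply. □

### D. Other Sobolev Weights

For positive weights $\lambda=(\lambda_0,\dots,\lambda_r)$, let $R_\lambda c$ be the consistent signal which minimizes $\sum_k\lambda_k\|D_k\mathbf x\|^2$.

**Proposition 3:** For every $r\ge1$ and $\epsilon>0$, there are bounds (1) and a single-channel SI device such that $\Lambda(R_\lambda)\ge(1+\sqrt m)/2-\epsilon$ for all positive weights $\lambda$.

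*Proof:* Let $u=u_*$. Use Lemma 2 with $d=1$, $p=0,\dots,r$, and

$$T_{p,p}=\sqrt{1-u},\qquad T_{p,k}=\sqrt{u/r}\quad(k\ne p).$$

The interpolator $R_\lambda$ is the filter $\mathbf G_0^F$ of Section V with $\rho$ replaced by $\rho_\lambda=\sum_k\lambda_k|h_k|^2$.

For $0\le\theta\le\pi$, put $y_k(\theta)=(\rho_\lambda/|h_k|^2)(\omega_k+\theta)$. This is a positive combination of powers of $\omega_k+\theta$ with exponents between $-2r$ and $2r$. Choose $j$ to minimize $y_j(0)$. Then $y_j(\theta)/y_k(\theta)\le(1+1/M)^{4r}$ for all $k$ and $\theta$, whatever $\lambda$ is.

Let $\xi_{j,j}=1$, let $\xi_{k,j}=-1$ for $k\ne j$, and let all other entries vanish. For $\mathbf x=J\xi$, (16) shows that the $(j,j)$ entry of $\Pi(\mathbf x-R_\lambda S^*\mathbf x)$ is the average over $I_j$ of

$$1+\frac{\sqrt{1-u}\,\big(\sqrt{ru}-\sqrt{1-u}\big)}{\sum_kT_{j,k}^2\,y_j(\theta)/y_k(\theta)}.$$

The numerator is positive, and $\sum_kT_{j,k}^2=1$. So $\|J\|\Lambda(R_\lambda)$ has a lower bound which is independent of $\lambda$ and tends to $u+\sqrt{ru(1-u)}=(1+\sqrt m)/2$ as $M\to\infty$. □

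## VII. Comparison of the Constants

Table I lists the exact worst-case losses. By Propositions 2 and 3, the first row is the same for single-channel devices and for general ones.

**Table I. Loss in the worst case over devices and bounds**

| $r$ | 1 | 2 | 3 | 4 | 8 | 24 | 49 |
|---|---|---|---|---|---|---|---|
| Best Sobolev weights | 1.2071 | 1.3660 | 1.5 | 1.6180 | 2 | 3 | 4.0355 |
| Best linear, $\kappa_r$ | 1.1547 | 1.3416 | 1.5 | 1.6180 | 2 | 3 | 4.0355 |
| Best linear, one channel, $\sigma_r$ | 1.1547 | 1.3416 | 1.5 | 1.6161 | 2 | 2.9761 | 4 |

The first and last rows agree at exactly two orders.

**Corollary 3:** For $r\ge1$, we have $\sigma_r=(1+\sqrt{r+1})/2$ if and only if $r=3$ or $r=8$.

*Proof:* The cases $r\le3$ and $r=8$ follow from (12). For $r\ge4$, put $A=u_*^2\sqrt m$ and $B=u_*/2$. Then $A+rB=(1+\sqrt m)^2/4$, and

$$1-\frac{u^2}{A}-\frac{u(1-u)}{B}=\Big(1-\frac{u}{u_*}\Big)^2.$$

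If $u_*\notin U_r$, all constraints in (13) are strict, and the objective can be decreased. Finally, $u_*=n/(n+1)$ means that $\sqrt m=(n+1)/(n-1)$. This forces $m=4$ or $m=9$. □

For $r\le3$, nonlinear interpolation does not improve the worst-case loss. For $r\ge9$ it does, because $\kappa_r$ then exceeds the classical factor $2$.

The devices in our lower bounds have multiband prefilters. For a particular device, such as the ZOH and RC samplers of [1], our upper bounds apply but the loss may be smaller. We have not determined the optimal constant for a prescribed number $d\ge2$ of channels, beyond the fact that it lies between $\sigma_r$ and $\kappa_r$.

## VIII. Summary

Under separate bounds on a signal and its first $r$ derivatives, linear interpolation can still precede the choice of analysis functions. In the worst case over devices and bounds, the cost is exactly the factor $\kappa_r$, and it is $\sigma_r$ over single-channel SI devices. Sobolev interpolation gives the optimal general guarantee from order three on. At orders one and two, the correction (5) gives it instead. The same correction yields the optimal factor $2/\sqrt3$ for a bounded-energy signal observed in bounded-energy noise.

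## Appendix I: Proof of Lemma 1

For $0\le t\le1$, define

$$f(t)=t^2+B\Big(1-\frac{(1-t)^2}{A}\Big),\qquad \psi(t)=\frac{t^2}{f(t)}.$$

Then $f(t)>t^2$, so $\psi<1$. The leading coefficient of $f$ is $f_2=1-B/A\in(0,1)$.

We first show that every probability vector $\gamma=(\gamma_0,\dots,\gamma_r)$ satisfies

$$\sum_k\psi(\gamma_k)<1. \tag{22}$$

Suppose that a maximizer of the sum has two unequal positive entries $a,b$. Fix the number $\eta=\psi(a)+\psi(b)<2$, and vary $a,b\ge0$ with their sum held constant. The expression

$$a^2f(b)+b^2f(a)-\eta f(a)f(b)$$

is then a quadratic polynomial in the product $ab$, with leading coefficient $f_2(2-\eta f_2)>0$. By maximality it is nonpositive on $[0,(a+b)^2/4]$, and it vanishes at an interior point. This contradicts strict convexity.

A maximizer is therefore uniform on some number $n\le m$ of entries. The inequality $n\psi(1/n)<1$ is equivalent to $u^2/A+u(1-u)/B<1$ with $u=1-1/n$. It is trivial for $n=1$ and holds by assumption for $n\ge2$. This proves (22).

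Next, define the continuous weights

$$\lambda_k=\frac{\gamma_k}{f(\gamma_k)}+1-\sum_i\psi(\gamma_i).$$

By (22) they are positive, and

$$\sum_k\lambda_k\gamma_k=1,\qquad \gamma_k/\lambda_k\le f(\gamma_k). \tag{23}$$

Put

$$\Omega=\sum_k\lambda_kE_k,\qquad g=\frac{\Omega^{-1}s}{\langle s,\Omega^{-1}s\rangle},\qquad \tau=\langle g,\Omega g\rangle.$$

Then $\langle s,g\rangle=1$ and $s=\Omega g/\tau$. The map $\gamma\mapsto(\lambda_k\|D_kg\|^2/\tau)_k$ sends the probability simplex continuously into itself. By Brouwer's theorem we may choose $\gamma$ so that

$$\gamma_k=\lambda_k\|D_kg\|^2/\tau\quad\text{for all }k. \tag{24}$$

We verify (14) for this $g$. If $D_jg=0$, it follows from $A>1$. Otherwise, let $\zeta$ be the coordinate of $D_jx$ along the unit vector $D_jg/\|D_jg\|$. Subtracting $D_jg\,\langle s,x\rangle$ leaves the orthogonal component of $D_jx$ unchanged. It replaces $\zeta$ by $(1-\gamma_j)\zeta-\chi$, where

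$$\chi=\frac{\|D_jg\|}{\tau}\sum_{k\ne j}\lambda_k\langle D_kg,D_kx\rangle.$$

Write $V=\sum_{k\ne j}\|D_kx\|^2$. The Cauchy–Schwarz inequality, (23) and (24) give

$$|\chi|^2\le\frac{\gamma_j}{\lambda_j}(1-\lambda_j\gamma_j)V\le\big(f(\gamma_j)-\gamma_j^2\big)V=\Big(1-\frac{(1-\gamma_j)^2}{A}\Big)BV.$$

A second application of Cauchy–Schwarz yields $|(1-\gamma_j)\zeta-\chi|^2\le A|\zeta|^2+BV$. Adding the orthogonal component and using $A>1$ proves (14). □

## Appendix II: Solution of the Single-Channel Program

Let $r\ge4$. For $u=n/(n+1)$, the constraint in (13) is

$$q(n)=\Big(1-\frac1A\Big)n^2-\Big(\frac1B-2\Big)n+1\ge0.$$

Put $t=A/B$. If the $n$th constraint is active, then $A=(n^2+nt)/(n+1)^2$. When $A>1$, the other root of $q$ is $A/(n(A-1))$. We use two arcs of such points:

- For $n=1$ and $t\ge7$, we have $A\ge2$, and the other root lies in $(1,2]$.
- For $n=2$ and $17/5\le t\le7$, we have $6/5\le A\le2$, and the other root lies in $[1,3]$.

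On both arcs $A>1$, $A>B$, and no integer lies strictly between the roots. All their points are therefore feasible.

By (21), the $n$th constraint alone implies $\sqrt{A+rB}\ge(n+\sqrt{nr})/(n+1)$. Equality holds when the constraint is active and $t=\sqrt{nr}$. This point lies on the first arc for $r\ge49$, and on the second for $6\le r\le24$. This settles these two ranges.

The negative gradient of the $n$th constraint function in (13) is proportional to $(1,t^2/n)$. By convexity, a feasible point at which constraints $n$ and $n+1$ are both active is optimal whenever

$$\frac{t^2}{n+1}\le r\le\frac{t^2}{n}.$$

At $(A,B)=(2,2/7)$, constraints $1$ and $2$ are active and $t=7$. This covers $25\le r\le48$. At $(A,B)=(6/5,6/17)$, constraints $2$ and $3$ are active and $t=17/5$. This covers $r=4,5$. The resulting values are those in (12). □

## Appendix III: Sums of Projections

For $m\ge5$, we show that

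$$\alpha_*=\frac1{1-u_*}=\frac{2\sqrt m}{\sqrt m-1}$$

is a limit of numbers $\alpha$ for which $\alpha I$ is a sum of $m$ real orthogonal projections in finite dimension. The scalar sums of projections were classified by Kruglyak, Rabanovich and Samoilenko [12]. The constructions below follow their ideas and the spectral tetris method [13]. We include them to cover the real, finite-dimensional case explicitly.

Let $m\ge6$, so that $2<\alpha_*<4$. Take a rational $\vartheta\in[0,1)$ and an even $d\ge4$ with $d\vartheta\in\mathbb Z$. Index the standard basis $e_p$ of $\mathbb R^d$ modulo $d$. Let $t_p$ be the fractional part of $p\vartheta$, and put

$$v_p^\pm=\sqrt{\frac{1+t_p}{2}}\,e_p\pm\sqrt{\frac{1-t_p}{2}}\,e_{p+1}.$$

For each sign and each parity of $p$, these vectors are orthonormal. The projections onto the four resulting spans sum to the diagonal matrix with entries

$$2+t_p-t_{p-1}\in\{1+\vartheta,\ 2+\vartheta\}.$$

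A fifth, diagonal, projection brings the sum to $(2+\vartheta)I$. Taking the sixth projection to be $0$ or $I$, and any others to be $0$, gives every rational $\alpha\in[2,4)$.

Now let $m=5$, so that $\alpha_*=(5+\sqrt5)/2$. Suppose that $\sum_kP_k=\alpha I$ on $\mathbb R^d$, with $\alpha>1$. Form the external orthogonal sum of the ranges of the $P_k$. It has dimension $\alpha d>d$. Let $E_k$ be its coordinate projections, and let $\Theta$ be the map into $\mathbb R^d$ which adds the coordinates.

Since $\Theta\Theta^*=\alpha I$, the operator $P'=I-\Theta^*\Theta/\alpha$ is a nonzero orthogonal projection. It satisfies $E_kP'E_k=(1-1/\alpha)E_k$. Hence the operators $\frac{\alpha}{\alpha-1}P'E_kP'$ are orthogonal projections on the range of $P'$, and their sum is $\frac{\alpha}{\alpha-1}I$. Their five complements sum to $\alpha'I$, where

$$\alpha'=4-\frac1{\alpha-1}.$$

Start from $\alpha=5$ and iterate. The map $\alpha\mapsto\alpha'$ is increasing and sends $5$ to $15/4$. The iterates therefore decrease to its larger fixed point, which is $(5+\sqrt5)/2$. □
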